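# Sharp Coverage Rates for Filtered Conformal Ellipsoids from Excess Log-Loss Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A likelihood-trained filter is chosen for its log-loss, but the conformal ellipsoid built on it is judged by its coverage. We determine how much the first implies about the second when nothing is assumed about contraction, observability or mixing. Let $\varepsilon$ be the excess log-loss per step and $m$ the calibration size. Over stationary processes, the worst-case coverage gap has order $\varepsilon^{3/4}+\varepsilon^{1/2}m^{-1/4}$. If the true predictive laws are Gaussian, it has three regimes, $\varepsilon^{1/2}m^{-1/4}$, $\varepsilon^{1/4}m^{-1/2}$ and $\varepsilon$, with transitions at $\varepsilon=m^{-1}$ and $\varepsilon=m^{-2/3}$. Upper and lower bounds match without logarithmic factors and uniformly in the dimension. Jittering the scores gives the Gaussian upper bound for arbitrary predictive laws. We also find the exact constant for small $\varepsilon$. It comes from the long-run variance of rolling conformal errors on i.i.d. data, which we show to be asymptotic to $\frac45\sqrt{\alpha(1-\alpha)/(\pi m)}$ at miscoverage level $\alpha$.

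## 1 Introduction

Forecasters of sensor networks are usually trained by likelihood and then asked for prediction sets. In the filtered conformal ellipsoids of Limmer [13], a frozen filter outputs a Gaussian forecast, and a quantile of past Mahalanobis scores sets the radius. The analysis there links training to coverage through a chain. Under an identification condition, small excess negative log-likelihood (NLL) makes the filter contract. Contraction and geometric coupling of the data make the scores weakly dependent, and weak dependence makes the quantile concentrate.

We ask what the first link is worth alone: *if a filter loses $\varepsilon$ nats per step against the true predictive law, how far from nominal can its conformal coverage be?*

Pinsker's inequality suggests $\sqrt\varepsilon$, and this is correct if the test point may differ systematically from the calibration block. Under stationarity the first-order error cancels. The remainder depends on the predictive density in a narrow band around the threshold, and on the mean of the Bahadur remainder of the calibration quantile. Table 1 gives the resulting rates.

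| Class | $\varepsilon\le m^{-1}$ | $m^{-1}\le\varepsilon\le m^{-2/3}$ | $m^{-2/3}\le\varepsilon\le1$ |
|---|---|---|---|
| No stationarity (Proposition 9) | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ | $\varepsilon^{1/2}$ |
| Stationary (Theorem 2) | $\varepsilon^{1/2}m^{-1/4}$ | $\varepsilon^{3/4}$ | $\varepsilon^{3/4}$ |
| Stationary, conditionally Gaussian (Theorem 4) | $\varepsilon^{1/2}m^{-1/4}$ | $\varepsilon^{1/4}m^{-1/2}$ | $\varepsilon$ |

**Table 1: Worst-case coverage gap.** Entries are exact up to factors depending only on $\alpha$.

**Contributions.**

1. *A three-quarters law.* We find the worst-case gap under stationarity. The law also holds for an arbitrary score, with $\varepsilon$ the mutual information between the test and calibration scores (§5.1).
2. *The value of Gaussian realisability.* We find the smaller worst-case gap for conditionally Gaussian data, and a randomisation that achieves this bound in general (§5.2).
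3. *Rolling calibration and the exact constant.* For rolling windows we remove stationarity. We also compute the leading constant as $\varepsilon\to0$ (§5.3).

## 2 Related work

**Conformal prediction under dependence.** Split conformal prediction is valid under exchangeability [18], and total-variation corrections extend it further [2]. Oliveira et al. [16] treat mixing data. Barber and Pananjady [3] bound the coverage loss by $\min_\tau\{\tau/(m+1)+2\beta(\tau)\}$ under $\beta$-mixing and give a matching lower bound. Zhai, Cheng and Wu [20] obtain rates $m^{-1/3}$ and $m^{-1/2}$ under functional dependence. These rates need dependence to decay within the calibration window. We allow it to persist indefinitely, provided it carries little information per step.

**Coverage from model accuracy.** Comparisons with oracle scores [5, 19] are at best of first order in the score error, whose analogue here is $\sqrt\varepsilon$. The closest bound we know is that of Sen and Saha [17, Theorem 3], who apply Pinsker's inequality to the joint law of whitened residuals. In our notation that argument gives $O(\sqrt{m\varepsilon})$. At the parametric accuracy $\varepsilon\asymp1/m$, the joint Pinsker bound does not tend to zero, a first-order bound gives $m^{-1/2}$, and the true order is $m^{-3/4}$. Cotton [6] uses mutual information to measure the log-score regret of residual pooling, which concerns efficiency rather than coverage.

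**Quantile expansions and backtesting.** The exponent $3/4$ for the quantile remainder is due to Bahadur [1] and Kiefer [12]. Halkiewicz [10] and [20] use such expansions for conformal prediction and bound the size of the remainder. We use the fact that, at the conformal rank, its i.i.d. mean is exactly zero. A qualitative ancestor of our cancellation is the result of Escanciano and Pei [8] that exceedance counts give an inconsistent backtest of historical-simulation Value-at-Risk.

**Borrowed techniques.** Deriving concentration by conditioning is Marton's argument [14]. The link between small relative entropy rate and long-run variance is known in sensitivity analysis [7]. We prove the version we need with Gordin's decomposition [9].

## 3 Preliminaries

**Sequence model.** Observations $Y_t\in\mathbb R^N$ are adapted to a filtration $(\mathcal F_t)$, and $\mathcal F_{t-1}$ contains the covariates available for predicting $Y_t$. A filter outputs an $\mathcal F_{t-1}$-measurable nondegenerate law $Q_t=\mathcal N(\hat Y_t,\hat\Sigma_t)$. Its score is $S_t=S_t(Y_t)$, where
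$$S_t(y)=\|\hat\Sigma_t^{-1/2}(y-\hat Y_t)\|.$$
A *model* is a data process together with a filter.

**Excess log-loss.** Let $P_t$ be the law of $Y_t$ given $\mathcal F_{t-1}$, and put $K_t=\mathrm{KL}(P_t\|Q_t)$. The excess log-loss is $\mathbb EK_t$. Under the Gaussian oracle realisability of [13], it equals that paper's $\varepsilon_{\rm NLL}$. A model is *stationary* if $(S_t,K_t)_{t\in\mathbb Z}$ is strictly stationary. It is *conditionally Gaussian* if every $P_t$ is almost surely Gaussian.

**Uniform scale.** Let $G$ be the $\chi_N$ distribution function and $U_t=G(S_t)$. When $\mathbb EK_t<\infty$, data processing shows that $U_t$ has a density $f_t$ given $\mathcal F_{t-1}$ with
$$\int_0^1 f_t\log f_t\le K_t.\tag{1}$$
Conversely, any $[0,1]$-valued sequence with conditional densities arises from a model with equality in (1). Take the constant filter $\mathcal N(0,I)$, and let $Y_t$ be $G^{-1}(U_t)$ times an independent uniform unit vector.

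**Conventions.** Fix $\alpha\in(0,1)$ and put
$$k=\lceil(m+1)(1-\alpha)\rceil,\qquad p=\frac k{m+1},\qquad h_\varepsilon=(\varepsilon+1/m)^{1/2}.$$
We assume $k\le m$. Continuous i.i.d. scores give coverage exactly $p$, so we measure gaps from $p$. The constant $C_0$ is absolute. The constants $c,C,m_0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\alpha$.

## 4 Calibration protocols

**Fixed calibration.** This is the procedure of [13]. With $\hat s$ the $k$-th smallest of $S_1,\dots,S_m$, output $\hat C_t=\{y:S_t(y)\le\hat s\}$ for $t>m$. Define
$$\mathrm{Gap}(m,\varepsilon)=\sup\big|\mathbb P\{Y_{m+1}\in\hat C_{m+1}\}-p\big|,$$
where the supremum runs over stationary models in dimension $N$ with $\mathbb EK_t\le\varepsilon$. Define $\mathrm{Gap}_{\mathcal G}$ by restricting to conditionally Gaussian models.

**Rolling calibration.** At time $t$, use the $k$-th smallest of $S_{t-m},\dots,S_{t-1}$ as the radius.

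**Jittered calibration.** Fix $b\in(0,1]$ and draw i.i.d. standard normals $\xi_t$ independently of the model. With $\tilde s$ the $k$-th smallest of $S_j+b\xi_j$, $j\le m$, output $\{y:S_t(y)\le\tilde s-b\xi_t\}$. This changes only the radius, and it preserves validity under exchangeability.

## 5 Theory

**Theory map.** Proposition 1 isolates the only first-order term in the coverage error. Stationarity makes this term vanish, and rolling calibration makes it telescope. Smooth predictive densities reduce the remainder further. Upper bounds are proved in Appendix A, lower bounds in Appendix B, and the exact constant in Appendix C.

### 5.1 Excess log-loss and marginal validity

**Proposition 1 (First-order term).** *Let $(U_t)$ be any adapted $[0,1]$-valued sequence satisfying (1), and let $q$ be the $k$-th smallest of $U_1,\dots,U_m$. Let $t>m$ and $\varepsilon\ge\max\{\mathbb EK_t,\frac1m\sum_{j=1}^m\mathbb EK_j\}$. Then*
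$$\big|\mathbb P\{U_t\le q\}-p-d\big|\le C_0\sqrt{\varepsilon h_\varepsilon},\qquad d=\mathbb P\{U_t\le p\}-\frac1m\sum_{j=1}^m\mathbb P\{U_j\le p\}.$$

**Theorem 2 (Three-quarters law).** *For all $N\ge1$, $m\ge m_0$ and $0<\varepsilon\le1$,*
$$\mathrm{Gap}(m,\varepsilon)\asymp\sqrt{\varepsilon h_\varepsilon}\asymp\varepsilon^{3/4}+\varepsilon^{1/2}m^{-1/4}.$$
*The upper bound $C_0\sqrt{\varepsilon h_\varepsilon}$ holds for every $m$ and at every test time $t>m$. The lower bound is attained by undercoverage.*

The reference law need not be $\chi_N$. Using the marginal law of the scores gives a statement that involves no filter.

**Corollary 3 (Arbitrary scores).** *Let $(S_t)$ be any stationary real sequence with a continuous marginal law, and let $\iota=I(S_{m+1};S_1,\dots,S_m)$. Then*
$$|\mathbb P\{S_{m+1}\le\hat s\}-p|\le C_0\big(\iota^{3/4}+\iota^{1/2}m^{-1/4}\big).$$
*For $m\ge m_0$ and $\varepsilon\le1$, the worst case over $\iota\le\varepsilon$ has the order given in Theorem 2.*

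### 5.2 Gaussian realisability

**Theorem 4 (Three regimes).** *For all $N\ge1$, $m\ge m_0$ and $0<\varepsilon\le1$,*
$$\mathrm{Gap}_{\mathcal G}(m,\varepsilon)\asymp\varepsilon+\sqrt{\frac{\varepsilon}{mh_\varepsilon}}.$$
*The upper bound holds at every test time $t>m$. The lower bound is attained by undercoverage.*

Once $m\ge\varepsilon^{-3/2}$, the worst-case gap is therefore linear in the excess NLL.

**Corollary 5 (Jitter).** *For $m\ge m_0$ and any stationary model with $\mathbb EK_t\le\varepsilon\le1$, jittered calibration has coverage within $C\{\varepsilon/b^2+\sqrt{\varepsilon/(mh_\varepsilon)}\}$ of $p$.*

### 5.3 Rolling calibration and the exact constant

Let $I_t$ indicate coverage at time $t$ under rolling calibration. Put $\bar I=T^{-1}\sum_{t=m+1}^{m+T}I_t$ and
$$r(x)=2C_0\big\{(x/T)^{3/4}+(x/T)^{1/2}m^{-1/4}\big\}+\sqrt{mx}/T.$$

**Corollary 6 (No stationarity).** *Every model satisfies $|\mathbb E\bar I-p|\le r\big(\sum_{t=1}^{m+T}\mathbb EK_t\big)$. For continuous i.i.d. scores, $\mathbb P\{|\bar I-p|>r(x)\}\le2e^{-x}$ for all $x>0$.*

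The first statement covers a cold-started filter that never forgets its initial state.

**Theorem 7 (Exact constant).** *Let $v_m=\lim_{T\to\infty}T\operatorname{Var}\bar I$ for continuous i.i.d. scores.*

*(i) For each $m$, $\ \mathrm{Gap}(m,\varepsilon)/\sqrt\varepsilon\to\sqrt{2v_m}$ as $\varepsilon\downarrow0$.*

*(ii) As $m\to\infty$, $\ v_m\sim\dfrac45\sqrt{\dfrac{\alpha(1-\alpha)}{\pi m}}$.*

*Consequently*
$$\lim_{m\to\infty}\lim_{\varepsilon\downarrow0}\frac{\mathrm{Gap}(m,\varepsilon)}{\varepsilon^{1/2}m^{-1/4}}=\sqrt{\frac85}\left(\frac{\alpha(1-\alpha)}{\pi}\right)^{1/4}.$$

At $\alpha=0.1$ and $m=3500$, the expression in (ii) is about $0.0023$. The binomial variance is $0.09$.

## 6 Extremal processes

Three processes attain the lower bounds. Each uses the constant filter $\mathcal N(0,I)$, so no contraction assumption on the filter alone can improve the rates. Each consists of i.i.d. cycles shifted by a uniform random phase, and is therefore stationary. The phase and the auxiliary coins are covariates.

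Put $\eta=\min(\alpha,1-\alpha)/4$ and $J=[p-\eta,p+\eta]$. We take $m_0\ge1/\eta$, so that $J\subset[2\eta,1-2\eta]$.

**Process I: move the quantile into a dip.** Let $\delta>0$ and $\theta=\sqrt\delta$. The $U_t$ are independent. A cycle has three blocks of length $m$, with respective densities
$$1-\tfrac\delta\eta\mathbf 1_{[0,\eta]}+\tfrac\delta\eta\mathbf 1_{[1-\eta,1]},\qquad 1-\theta\mathbf 1_{(p,p+\delta]}+\theta\mathbf 1_{(p+\delta,p+2\delta]},\qquad 1.$$

**Process II: observe, then steer.** Let $h=(\delta^2+1/m)^{1/2}$. Given the past, $Y_t\sim\mathcal N(0,\sigma_t^2I)$. A cycle has an observing, a steering and an idle block, each of length $m$. Outside the steering block, $\sigma_t=1$.

In the observing block, let $n$ count the $U_j$ above $p$, and let $R$ count those in $(p,p+h]$. Draw an independent $V$ uniform on $(0,1)$. Set $s=1$ if $R+V$ exceeds its conditional median given $n$, and $s=-1$ otherwise. In the steering block use
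$$\sigma_t=G^{-1}(p)/G^{-1}(p-s\delta),$$
so that $U_t>p$ has conditional probability $1-p+s\delta$.

**Process III: a rare staircase.** This is a Gaussian version of the cyclic ramp behind the lower bound in [3]. Let $\beta=\alpha(1-\alpha)/8$. Choose $\Lambda>0$ such that, for every $N$ and independent $Z,Z'\sim\mathcal N(0,I_N)$,
$$\mathbb P\{e^{\Lambda/\sqrt N}\|Z\|\le\|Z'\|\}\le\beta.$$
This is possible because the variables $\sqrt N\log(\|Z\|/\sqrt N)$ are tight, by the central limit theorem.

A cycle has $\lceil4/(\beta(1-\alpha))\rceil$ steps of length $\lceil\beta m\rceil$, followed by $m$ idle times. It is active with probability $\rho$. On step $i$ of an active cycle, $Y_t\sim\mathcal N(0,e^{2i\Lambda/\sqrt N}I)$. At all other times $Y_t\sim\mathcal N(0,I)$. The draws are independent given the covariates.

**Proposition 8 (Undercoverage).** *There are $c_1,C_1>0$, depending only on $\alpha$, such that the following hold for $m\ge m_0$.*

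| Process | Range | $\mathbb EK_t$ at most | Coverage at most |
|---|---|---|---|
| I | $C_1m^{-1/2}\le\delta\le c_1$ | $C\delta^2$ | $p-\delta^{3/2}/18$ |
| II | $0<\delta\le c_1m^{-1/3}$ | $C\delta^2$ | $p-c\delta/\sqrt{mh}$ |
| III | $0<\rho\le1$ | $C\rho$ | $p-\rho p/8$ |

**Proposition 9 (Role of the hypotheses).**

*(a) Without stationarity, the worst-case gap under $\sup_t\mathbb EK_t\le\varepsilon\le1$ has order $\sqrt\varepsilon$ for $m\ge m_0$.*

*(b) For each $m$, there are stationary models whose filter outputs the exact conditional mean and covariance, and whose coverage is arbitrarily close to zero.*

By (b), excess NLL over the best *Gaussian* forecast gives no guarantee by itself. The comparison must be with the true predictive law, or be made on the scores as in Corollary 3.

## 7 Discussion and limitations

**Main takeaway.** For stationary data, small excess log-loss controls coverage directly, and at a better rate than the square root given by Pinsker's inequality. With a long calibration block the exponent is $3/4$ in general and $1$ under Gaussian realisability.

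**Scope.** The rates are worst-case, and the extremal processes depend on $m$. For a fixed, rapidly mixing process, the bound of [3] is eventually smaller, and one may use the minimum of the two. Our guarantees are marginal or time-averaged.

**What is not determined.** The excess log-loss is a population quantity, and we give no procedure for certifying it. We identify the leading constant only in the limit of Theorem 7. We report no experiments.

## A Proofs of the upper bounds

Write $\mathbb P_0,\mathbb E_0$ for the i.i.d. uniform law. Besides the inequalities of Hoeffding, Bernstein, Pinsker and Berry–Esseen, we use four standard facts.

- *DKW* [15]. The empirical distribution function of $n$ i.i.d. points is uniformly within $\sqrt{x/(2n)}$ of the true one, with probability at least $1-2e^{-x}$.
- *Entropy inequalities.* We have $\mathbb E_PW\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^W$ and $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(P\|Q)$.
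- *Rosenthal* [11, Theorem 2.12]. Martingale differences satisfy $\mathbb E(\sum D_j)^4\le C\{\mathbb E(\sum\mathbb E[D_j^2\mid\mathcal F_{j-1}])^2+\sum\mathbb ED_j^4\}$.
- *Gaussian isoperimetry* [4]. If a $\lambda$-Lipschitz function of a standard Gaussian vector has a continuous density, then that density is at least $\varphi(\Phi^{-1}(u))/\lambda$ at its $u$-quantile.

### A.1 An exact decomposition

Let $\hat F$ be the empirical distribution function of $U_1,\dots,U_m$, and put
$$A=\int_p^q(f_t-1),\qquad B=q-p+\hat F(p)-p,\qquad\Delta(u)=\hat F(u)-\hat F(p)-(u-p).$$
Since $q$ is $\mathcal F_{t-1}$-measurable,
$$\mathbb P\{U_t\le q\mid\mathcal F_{t-1}\}=\mathbb P\{U_t\le p\mid\mathcal F_{t-1}\}+q-p+A.$$
Taking expectations gives
$$\mathbb P\{U_t\le q\}-p=d+\mathbb EA+\mathbb EB.\tag{2}$$
Almost surely there are no ties, so $\hat F(q)=k/m$ and
$$|B+\Delta(q)|=k/m-p\le1/m.\tag{3}$$
Also $|A|\le1$ and $|B|\le2$. Finally, $\mathbb E_0q=k/(m+1)=p$, so $\mathbb E_0B=0$.

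**Lemma 10.** *There is an absolute $C$ such that $\mathbb P_0\{|B|>C(x/m)^{3/4}\}\le6e^{-x}$ for $x\ge1$.*

*Proof.* We may assume $x\le m$. Put $a=2\sqrt{x/m}$, so that $x\le ma/2$. Let $n$ count the points in $E=[p-a,p+a]\cap[0,1]$. Each of the following statements fails with probability at most $2e^{-x}$.

- We have $q\in E$, by DKW.
- We have $|n-m|E||\le2\sqrt{max}+x\le3\sqrt{max}$, by Bernstein. In particular $n\le5ma$.
- Every interval $E'\subset E$ contains $n|E'|/|E|$ points up to an error of $\sqrt{2nx}$, by DKW conditionally on $n$.

When all three hold, $m|\Delta(q)|\le7\sqrt{max}$. Now apply (3). ∎

### A.2 Proof of Proposition 1

The constants in this proof are absolute. We may assume $\varepsilon\le1$. By the chain rule, convexity and (1), the law of $(U_1,\dots,U_m)$ has divergence at most $m\varepsilon$ from $\mathbb P_0$.

*Step 1 (quantile).* DKW gives $\mathbb E_0e^{m(q-k/m)^2}\le3$. The entropy inequality then gives $m\,\mathbb E(q-k/m)^2\le m\varepsilon+\log3$. Hence
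$$\mathbb E(q-p)^2\le Ch_\varepsilon^2.\tag{4}$$

*Step 2 (test point).* From $|f-1|\le2|\sqrt f-1|+(\sqrt f-1)^2$ and Cauchy–Schwarz,
$$|A|\le2\sqrt{K_t|q-p|}+K_t.$$
With (4), this gives $\mathbb E|A|\le C\sqrt{\varepsilon h_\varepsilon}$.

*Step 3 (remainder).* Put $W=m^{3/4}B$. Lemma 10 gives $\mathbb E_0\exp(c|W|^{4/3})\le2$. Since $\mathbb E_0W=0$, it also gives $\log\mathbb E_0e^{\lambda W}\le C\lambda^2$ for $|\lambda|\le1$.

If $m\varepsilon\le1$, apply the entropy inequality to $\pm\sqrt{m\varepsilon}\,W$ to get $|\mathbb EW|\le C\sqrt{m\varepsilon}$. Otherwise, apply it to $c|W|^{4/3}$ and use Jensen to get $\mathbb E|W|\le C(m\varepsilon)^{3/4}$. In both cases $|\mathbb EB|\le C\sqrt{\varepsilon h_\varepsilon}$. Conclude by (2). ∎

Stationarity gives $d=0$, which proves the upper bound in Theorem 2.

### A.3 Proofs of Corollaries 3 and 6

For Corollary 3, transform the scores by their marginal distribution function and use the filtration generated by $S_1,S_2,\dots$. For $j\le m+1$, stationarity gives
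$$\mathbb E\int f_j\log f_j=I(S_j;S_1,\dots,S_{j-1})\le\iota.$$
Apply Proposition 1. Sharpness follows from Theorem 2, because every stationary model has $\iota\le\mathbb EK_t$.

For Corollary 6, put $D=\sum_{t=1}^{m+T}\mathbb EK_t$. Apply Proposition 1 to each window, with
$$\varepsilon_t=\mathbb EK_t+\frac1m\sum_{j=t-m}^{t-1}\mathbb EK_j.$$
The $\varepsilon_t$ average to at most $2D/T$. Concavity of $\varepsilon^{3/4}+\varepsilon^{1/2}m^{-1/4}$ gives the first term of $r(D)$.

The first-order terms sum to $\sum_jw_j(\mathbb P\{U_j\le p\}-p)$, where $|w_j|\le1$ and $w_j=0$ for $m<j\le T$. At most $2m$ weights are nonzero. Pinsker and Cauchy–Schwarz therefore bound the sum by $\sqrt{mD}$ in absolute value.

For i.i.d. scores, apply this bound to $\mathbb P_0(\cdot\mid E)$, where $E=\{\bar I-p>r(x)\}$ has positive probability. By the chain rule, $D=\log(1/\mathbb P_0(E))$. Thus $r(x)<r(D)$, and so $\mathbb P_0(E)<e^{-x}$. The other tail is identical. ∎

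### A.4 A local martingale bound

From here on $m\ge m_0$, except in Proposition 9(b) and Appendix C.1.

**Lemma 11.** *Let $w_j\in\{0,1\}$ be predictable, with $f_j\le2$ on $J$ whenever $w_j=1$. Put*
$$M(u)=\frac1m\sum_{j=1}^mw_j\Big(\mathbf 1\{U_j\le u\}-\mathbf 1\{U_j\le p\}-\int_p^uf_j\Big).$$
*If $\mathbb E(q-p)^2\le a^2$ and $a\ge1/m$, then $\mathbb E[|M(q)|\mathbf 1\{q\in J\}]\le C\sqrt{a/m}$.*

*Proof.* For $u,v\in J$ with $|u-v|\ge1/m$, Rosenthal gives $\|M(u)-M(v)\|_4\le C\sqrt{|u-v|/m}$.

For $1/m\le\ell\le\eta$, bisect $[p,p+\ell]$ until the cells have length in $[1/m,2/m)$. The largest increment at level $i$ has $L^4$ norm at most $C2^{i/4}\sqrt{2^{-i}\ell/m}$. These bounds sum to at most $C\sqrt{\ell/m}$.

The function $M(u)+2u$ is nondecreasing on $J$. So on a final cell $[u,v]$, the values of $M$ lie between $M(u)-4/m$ and $M(v)+4/m$. Treating $[p-\ell,p]$ in the same way, we get for every $\ell\ge1/m$
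$$\Big\|\sup_{u\in J,\,|u-p|\le\ell}|M(u)|\Big\|_2\le C\sqrt{\ell/m}.$$

Split the expectation over the events $|q-p|\le a$ and $2^{i-1}a<|q-p|\le2^ia$ for $i\ge1$. Chebyshev and Cauchy–Schwarz bound it by $C\sum_{i\ge0}2^{-i}\sqrt{2^ia/m}$. ∎

### A.5 Smooth score densities

**Lemma 12.** *In a conditionally Gaussian model there is $L\ge1$, depending only on $\alpha$, such that*
$$L\sqrt{K_t}\le1\quad\Longrightarrow\quad\sup_J|f_t-1|\le L\sqrt{K_t}.\tag{5}$$
*In any model, (1) and (5) hold for the jittered scores with $L=C/b$, when $G$ is replaced by the distribution function of $\|Z\|+b\xi$.*

*Proof.* Let $\gamma=\mathcal N(0,I)$ and $Z\sim\gamma$. The law of $\|y+Z\|$ is a Poisson mixture of central $\chi$ laws. The densities of those laws are uniformly bounded, by Stirling's formula. So the density of $\|y+Z\|$ is bounded by an absolute constant.

Let the whitened residual have conditional law $\mathcal N(\mu,\Sigma)$, where $\Sigma$ has eigenvalues $\lambda_i$. Then
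$$2K_t=\|\mu\|^2+\sum_i(\lambda_i-1-\log\lambda_i).$$
If $K_t$ is below a small absolute constant, all $\lambda_i$ lie in $[3/4,5/4]$. The same formula then shows that $P'=\mathcal N(\sqrt2\mu,2\Sigma-I)$ satisfies $\mathrm{KL}(P'\|\gamma)\le CK_t$.

The kernel $y\mapsto(y+Z)/\sqrt2$ sends $P'$ to $\mathcal N(\mu,\Sigma)$ and preserves $\gamma$. Hence the conditional density of $S_t$ differs from the $\chi_N$ density by at most $C\,\mathrm{TV}(P',\gamma)\le C\sqrt{K_t}$ everywhere. By isoperimetry, the $\chi_N$ density is at least $c$ on $G^{-1}(J)$. Dividing gives (5).

For jittered scores, (1) is data processing. The two densities differ by at most $\mathrm{TV}(P_t,Q_t)/(b\sqrt{2\pi})$. The variable $\|Z\|+b\xi$ is a $\sqrt2$-Lipschitz function of $(Z,\xi)$, so we may divide as before. ∎

### A.6 Upper bounds in Theorem 4 and Corollary 5

If $\varepsilon\le1/m$, then $mh_\varepsilon^2\le2$ and Proposition 1 suffices.

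Let $\varepsilon>1/m$ and $w_j=\mathbf 1\{L\sqrt{K_j}\le1\}$. By (4) and Markov's inequality,
$$\mathbb E(q-p)^2\le C\varepsilon,\qquad\mathbb P\{q\notin J\}\le C\varepsilon,\qquad\mathbb P\{w_j=0\}\le L^2\varepsilon.$$
On $\{q\in J\}$, (3) and (5) give
$$|A|\le L\sqrt{K_t}\,|q-p|+1-w_t,$$
$$|B|\le\frac1m+|M(q)|+\frac1m\sum_{j=1}^m\big(L\sqrt{K_j}\,|q-p|+1-w_j\big).$$
Cauchy–Schwarz and Lemma 11 yield $\mathbb E|A|+\mathbb E|B|\le C(L^2\varepsilon+\varepsilon^{1/4}m^{-1/2})$. Apply (2) with $d=0$. ∎

## B Proofs of the lower bounds

We condition on the position of the test time in its cycle. The *window* is the set of the $m$ preceding times. The term $d$ averages to zero over positions. By (2), coverage minus $p$ is therefore the average of $\mathbb EA+\mathbb EB$ over positions.

### B.1 Process I

For small $c_1$, all densities lie in $[1/2,2]$, and $K_t\le\int(f_t-1)^2\le C\delta^2$. On $J$, the first two blocks have distribution functions $u-\delta$ and $u+g(u-p)$. Here $g$ is $\theta$-Lipschitz, $|g|\le\theta\delta$, and $g(x)=-\theta x$ on $[0,\delta]$.

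Let $a_1,a_2$ be the fractions of the window in these two blocks. On $J$,
$$\mathbb E\hat F(u)=u-a_1\delta+a_2g(u-p).$$
The solution of $\mathbb E\hat F(u)=p$ is thus within $\theta\delta$ of $p+a_1\delta$. Since the densities are at least $1/2$, Hoeffding gives
$$\|q-p-a_1\delta\|_2\le Cm^{-1/2}+\theta\delta.$$
In particular $\|q-p\|_2\le C\delta$ and $\mathbb P\{q\notin J\}\le C\delta^2$.

Let $z$ indicate that the test time is in the second block. On $\{q\in J\}$, with all $w_j=1$,
$$A=z\,g(q-p),\qquad B=-a_2g(q-p)-M(q)+O(1/m).$$
Lemma 11 and the Lipschitz bound give
$$\mathbb EA+\mathbb EB=-\theta\delta\,a_1(z-a_2)+O\big(\sqrt{\delta/m}+\delta^2\big).$$

If $z=0$, then $a_1a_2=0$. If $z=1$, then $a_1(z-a_2)=a_1^2$, and $a_1$ runs through $1/m,2/m,\dots,1$. Averaging over the $3m$ positions, coverage is at most
$$p-\delta^{3/2}/9+C\big(\sqrt{\delta/m}+\delta^2\big).$$
Take $C_1$ large and $c_1$ small. ∎

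### B.2 A linearised remainder

Put $e_j=\mathbf 1\{U_j>p\}$ and $X=p-\hat F(p)$, so that $B=q-p-X$. Let $\tilde X$ be $X$ clipped to $[-\eta,\eta]$. For $|x|\le\eta$, with $x_\pm=\max(\pm x,0)$, define
$$\zeta_j(x)=\mathbf 1\{U_j\le p+x\}-\mathbf 1\{U_j\le p\}-\frac{x_+e_j}{1-p}+\frac{x_-(1-e_j)}p,\qquad B'=-\frac1m\sum_{j=1}^m\zeta_j(\tilde X).$$
Under $\mathbb P_0$, each $\zeta_j(x)$ is centred given all the $e_i$, and $X$ is a function of the $e_i$. Hence $\mathbb E_0B'=0$. Since $\frac1m\sum_je_j=1-p+X$,
$$B'=-\Delta(p+X)+O(X^2)\qquad\text{when }|X|\le\eta.\tag{6}$$

**Lemma 13.** *Let $0\le\delta\le m^{-1/3}$, $h=(\delta^2+1/m)^{1/2}$ and $\omega=m^{-1/8}\log m$. Suppose the $U_j$ are independent, with distribution functions $u+O(\delta)$ on $[0,1]$ and densities $1+O(\delta)$ on $J$. Then*
$$\|X\|_4+\|q-p\|_4\le Ch,\qquad\|B-B'\|_2\le C\big(h^2+\omega\sqrt{h/m}\big).$$

*Proof.* Hoeffding gives $\mathbb P\{|X|+|q-p|>C(h+\sqrt{x/m})\}\le4e^{-x}$, which implies the first claim.

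Apply Bernstein to all intervals with endpoints on a grid of mesh about $1/m$ in $J$, and interpolate by monotonicity. Outside an event of probability $O(m^{-4})$, we then have $|X|+|q-p|\le Ch\sqrt{\log m}\le\eta$ and
$$|\Delta(u)-\Delta(v)|\le C\Big(\delta|u-v|+\sqrt{\frac{|u-v|\log m}m}+\frac{\log m}m\Big)\qquad(u,v\in J).$$

First take $(u,v)=(q,p)$. Using (3) and $h^3\le C/m$, we get $|B|\le C\sqrt{h/m}\log m$.

Next take $(u,v)=(q,p+X)$, so that $|u-v|=|B|$. Since $mh\ge\sqrt m$,
$$|\Delta(q)-\Delta(p+X)|\le C\sqrt{h/m}\,\big(\delta+(mh)^{-1/4}\big)\log m\le C\omega\sqrt{h/m}.$$
Combine this with (3), (6) and $\|X^2\|_2\le Ch^2$. The exceptional event contributes $O(m^{-2})$, because $B$ and $B'$ are bounded. ∎

### B.3 Process II

Write $\kappa=\delta/\sqrt{mh}$.

*Step 1 (cost).* By isoperimetry, $G^{-1}$ is $C$-Lipschitz on $J$. It is also at least $c\sqrt N$ there, by the Chernoff bound $\mathbb P\{\|Z\|\le a\sqrt N\}\le(a\sqrt e)^N$. Thus $|\sigma_t-1|\le C\delta/\sqrt N$, and
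$$K_t=\tfrac N2(\sigma_t^2-1-\log\sigma_t^2)\le C\delta^2.$$
By Lemma 12 and Pinsker, both steering laws satisfy the hypotheses of Lemma 13.

*Step 2 (reduction to $B'$).* A window meets at most one steering block. Its law $P$ satisfies $P\le P_++P_-$, where $P_\pm$ is the product law obtained by forcing $s=\pm1$ in that block. The moment bounds of Lemma 13 therefore hold under $P$. In particular,
$$\mathbb E|A|\le C\delta\big(\mathbb E|q-p|+\mathbb P\{q\notin J\}\big)\le C\delta h.$$

The Hellinger distance $H$ between $P$ and $\mathbb P_0$ satisfies $H^2\le\min(2,Cm\delta^2)\le C\delta^2/h^2$. For any $W$, Cauchy–Schwarz gives
$$|\mathbb E_PW-\mathbb E_0W|\le H\big(\|W\|_{L^2(P)}+\|W\|_{L^2(\mathbb P_0)}\big).$$
Take $W=B-B'$, which has $\mathbb E_0W=0$. We obtain
$$\mathbb EA+\mathbb EB=\mathbb EB'+O(\delta h+\omega\kappa).\tag{7}$$

*Step 3 (conditional mean of $B'$).* Let $\mathbf e$ be the vector of indicators $e_j$ in the observing block. Given $\mathbf e$, we have $R\sim\mathrm{Bin}(n,w)$ with $w=h/(1-p)$, and $s$ is a fair sign. Put
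$$\mu_n=\mathbb E[s(R-nw)\mid\mathbf e]=\mathbb E[\,|R-r_n|\mid\mathbf e],$$
where $r_n$ is the integer part of the median that defines $s$. Then $0\le\mu_n\le C\sqrt{mh}$. By Berry–Esseen, $\mu_n\ge c\sqrt{mh}$ when $n$ is at least a fixed fraction of $m$.

We have $\mathbb E[R-nw\mid\mathbf e,s]=s\mu_n$. By symmetry, an observing point with $e_j=1$ lies in $(p,p+h]$ with conditional probability $w+s\mu_n/n$. It is conditionally uniform on that interval, and also on $(p+h,1]$. Given $s$ and all exceedance indicators, the mean of $\zeta_j(x)$ at an observing time is therefore
$$e_j\frac{s\mu_n}n\Big(\tau(x)-\frac{(x-h)_+}{1-p-h}\Big),\qquad\tau(x)=\min(x_+/h,1),$$
with the convention $0/0=0$. At an idle time this mean is $0$. At a steering time it is $O(\delta|x|)$, and these times contribute $O(\delta h)$ to $\mathbb EB'$.

Let $n'$ count the observing times in the window with $e_j=1$. Given $\mathbf e$, let $X_a$ be the version of $X$ in which the steering indicators have probability $1-p+a$. Couple these versions so that $X_a$ is nondecreasing in $a$. Then $\mathbb E[X_\delta-X_{-\delta}\mid\mathbf e]\le2\delta$.

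The term $(\tilde X-h)_+/(1-p-h)$ is $C$-Lipschitz in $X$. After averaging over $s$, it contributes $O(\delta\sqrt{h/m})$, which is $O(\delta h)$. Hence
$$\mathbb EB'=-\frac1{2m}\mathbb E\Big[\frac{n'}n\,\mu_n\big(\tau(X_\delta)-\tau(X_{-\delta})\big)\Big]+O(\delta h).\tag{8}$$
The quantity inside this expectation is nonnegative for every window.

*Step 4 (a fixed fraction of windows contributes).* At least a tenth of the windows consist of $m-\nu$ observing times and $\nu$ steering times, with $m/3\le\nu\le2m/3$. Fix such a window.

The event $|n'-(m-\nu)(1-p)|\le\sqrt m$ has probability at least $3/4$. On it, $n'/n\ge c$ and $\mu_n\ge c\sqrt{mh}$. Fix $\mathbf e$ in this event, and let $X_a'$ be $X_a$ with one steering indicator set to zero. Differentiating the binomial law gives
$$\frac d{da}\mathbb E\tau(X_a)=\nu\,\mathbb E\big[\tau(X_a'+1/m)-\tau(X_a')\big]\ge\frac1{3h}\,\mathbb P\{0\le X_a'\le h-1/m\}.$$

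For $0\le a\le\delta$, the mean of $X_a'$ is within $Cm^{-1/2}$ of the interval $[0,h-1/m]$. Its standard deviation has order $m^{-1/2}$, and the interval has length at least $m^{-1/2}/2$. By Berry–Esseen, the last probability is at least $c$.

Integrating over $a\in[0,\delta]$ gives $\mathbb E[\tau(X_\delta)-\tau(X_{-\delta})\mid\mathbf e]\ge c\delta/h$. For these windows, the main term of (8) is thus at most $-c\kappa$.

*Step 5 (combine).* Average (7) and (8) over positions, and note that $\delta h=\kappa\sqrt{mh^3}$. Coverage is at most
$$p-\kappa\big(c-C\sqrt{mh^3}-C\omega\big).$$
Since $mh^3\le C(c_1^3+m^{-1/2})$, it suffices to take $c_1$ small and $m_0$ large. ∎

### B.4 Process III

We have $K_t\le C$ in active cycles and $K_t=0$ otherwise, so $\mathbb EK_t\le C\rho$. In an inactive cycle, the test score and its window are i.i.d., and coverage is $p$.

Consider a test time on an active staircase. At most $\beta m$ times in its window share its step. Every other time has a scale smaller by a factor of at least $e^{\Lambda/\sqrt N}$. The expected number of window scores above the test score is therefore at most $2\beta m$.

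Coverage requires at least $m+1-k\ge\alpha m/2$ such scores. By Markov's inequality, its probability is at most $4\beta/\alpha\le p/2$. The staircase has length $\ell\ge4m/p$, so overall coverage is at most
$$p+\rho\,\frac{m-\ell p/2}{\ell+m}\le p-\frac{\rho p}8.$$
This completes the proof of Proposition 8. ∎

### B.5 Lower bounds in Theorems 2 and 4, and Proposition 9

Take $\delta=c\sqrt\varepsilon$ and $\rho=c\varepsilon$, with $c$ small enough that each process has $\mathbb EK_t\le\varepsilon$.

*Theorem 4.* Process III gives the term $\varepsilon$. If $\varepsilon\le m^{-2/3}$, Process II gives the term $\sqrt{\varepsilon/(mh_\varepsilon)}$. Otherwise that term is at most $\varepsilon$.

*Theorem 2.* If $\delta\ge C_1m^{-1/2}$, use Process I. Otherwise $mh_\varepsilon^2\le C$, and $\mathrm{Gap}\ge\mathrm{Gap}_{\mathcal G}\ge c\sqrt{\varepsilon h_\varepsilon}$.

*Proposition 9(a).* Pinsker gives $|d|\le\sqrt{2\varepsilon}$, so Proposition 1 gives the upper bound. For the lower bound, use i.i.d. standard Gaussian calibration data and draw the test point from the steering law with $s=1$. Then $d=-\delta$. The error in Proposition 1 is at most $\delta/2$ when $c$ is small and $m_0$ is large.

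*Proposition 9(b).* Use the filter $\mathcal N(0,I)$, independent uniform directions, and independent radii with period $\ell$ and a uniform phase. At position $i$, with probability $1-\rho$, let $S_t^2$ be uniform on $(\frac{i-1}{2\ell},\frac i{2\ell})$. Otherwise draw it from a continuous law on $(0,\infty)$ chosen so that $\mathbb ES_t^2=N$ at that position.

The conditional mean is then $0$ and the conditional covariance is $I$. The test score exceeds its whole window unless an exceptional draw or a cycle boundary intervenes. Coverage is thus at most $(m+1)\rho+m/\ell$, which can be made arbitrarily small. ∎

## C Proof of Theorem 7

### C.1 The limit of small excess log-loss

Fix $m$. Constants in this subsection may depend on it. Define
$$V_t=\sum_{i=1}^m\mathbb E_0[I_{t+i}-p\mid U_{t-m+1},\dots,U_t]$$
by integrating out the later coordinates, and put $\Psi_t=I_t-p+V_t-V_{t-1}$. This is a fixed bounded function of $(U_{t-m},\dots,U_t)$ whose integral in the last coordinate is zero. Its partial sums differ from those of $I_t-p$ by a bounded amount, so $\mathbb E_0\Psi_t^2=v_m$. In any stationary model, $\mathbb EI_t-p=\mathbb E\Psi_t$.

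Below, $\int$ denotes integration in the last coordinate. If $\mathbb EK_t=O(\varepsilon)$, Pinsker's inequality on the window gives $\mathbb E\int\Psi_t^2=v_m+O(\sqrt\varepsilon)$, uniformly over such models.

*Upper bound.* Apply the entropy inequality conditionally on $\mathcal F_{t-1}$. For $|\lambda|\le1$,
$$\lambda\,\mathbb E\Psi_t\le\varepsilon+\frac{\lambda^2}2\mathbb E\int\Psi_t^2+O(|\lambda|^3).$$
Taking $\lambda=\pm a\sqrt\varepsilon$ gives $\limsup_{\varepsilon\downarrow0}\mathrm{Gap}/\sqrt\varepsilon\le1/a+av_m/2$. The infimum over $a>0$ is $\sqrt{2v_m}$.

*Lower bound.* We may assume $v_m>0$. Let $\lambda=a\sqrt\varepsilon$ with $a<\sqrt{2/v_m}$, and consider the Markov chain of order $m$ with transition density $1-\lambda\Psi_t$. For small $\varepsilon$ this density is at least $1/2$, so Doeblin's condition provides a stationary version. That version satisfies
$$\mathbb EK_t=\lambda^2v_m/2+O(\lambda^3)\le\varepsilon,\qquad\mathbb E\Psi_t=-\lambda\,(v_m+o(1)).$$
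Let $a\uparrow\sqrt{2/v_m}$. ∎

### C.2 The long-run variance

Work under $\mathbb P_0$. Let $q_t,\hat F_t,X_t,B_t,B_t'$ refer to the window $t-m,\dots,t-1$. For a bounded, stationary, finitely dependent sequence, write $\|\cdot\|_{\rm lr}$ for the square root of its long-run variance. This is a seminorm, and it vanishes on sequences with bounded partial sums.

*Step 1 (cancellation).* With $D_t=I_t-\mathbf 1\{U_t\le p\}-(q_t-p)$,
$$I_t-p=D_t+B_t+\big(\mathbf 1\{U_t\le p\}-\hat F_t(p)\big).$$
The last term has bounded partial sums, so $\sqrt{v_m}=\|D+B\|_{\rm lr}$.

*Step 2 (linearisation).* The sequence $B-B'$ is $(m-1)$-dependent. Lemma 13 with $\delta=0$ gives
$$\|B-B'\|_{\rm lr}^2\le2m\|B_t-B_t'\|_2^2=o(m^{-1/2}).$$
The variables $D_t-\zeta_t(\tilde X_t)$ are martingale differences. By Lemma 10, their second moment is at most
$$C\,\mathbb E_0\big(|q_t-p-\tilde X_t|+X_t^2\big)\le C\,\mathbb E_0\big(|B_t|+X_t^2\big)=O(m^{-3/4}).$$
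Regrouping the terms of $B'$ by their index changes the partial sums by a bounded amount. Hence $\sqrt{v_m}=\|\Xi\|_{\rm lr}+o(m^{-1/4})$, where
$$\Xi_j=\zeta_j(\tilde X_j)-\frac1m\sum_{i=1}^m\zeta_j(\tilde X_{j+i}).$$
Given all the $e_i$, the $\Xi_j$ are independent and centred. Thus $\|\Xi\|_{\rm lr}=\|\Xi_0\|_2$.

*Step 3 (decoupling).* Let $x_i$ be $\tilde X_i$ with $e_0$ replaced by an independent copy. Then $|x_i-\tilde X_i|\le1/m$. Moreover $(x_0,\dots,x_m)$ has the law of $(\tilde X_0,\dots,\tilde X_m)$ and is independent of $U_0$. Up to an $L^2$ error of $O(m^{-1/2})$, the variable $\Xi_0$ equals
$$\mathbf 1\{U_0\le p+x_0\}-\frac1m\sum_{i=1}^m\mathbf 1\{U_0\le p+x_i\}.$$
Put $\gamma_i=\mathbb E_0|\tilde X_i-\tilde X_0|$. Integrating over $U_0$, the second moment of this expression is
$$\frac1m\sum_{i=1}^m\gamma_i-\frac1{2m^2}\sum_{i,j=1}^m\gamma_{|i-j|}=\frac1{m^2}\sum_{i=1}^mi\,\gamma_i.$$

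*Step 4 (evaluation).* For $i\le m$, the variable $m(X_i-X_0)$ is a difference of two independent $\mathrm{Bin}(i,1-p)$ variables. Clipping changes $\gamma_i$ by $O(1/m)$. So $\gamma_i\le Cm^{-1/2}$, and the central limit theorem gives
$$\sqrt m\,\gamma_{\lceil mu\rceil}\to2\sqrt{u\,\alpha(1-\alpha)/\pi}\qquad(0<u\le1).$$
By dominated convergence,
$$\sqrt m\,v_m\to2\sqrt{\frac{\alpha(1-\alpha)}\pi}\int_0^1u^{3/2}\,du=\frac45\sqrt{\frac{\alpha(1-\alpha)}\pi}.\qquad∎$$
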